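# A Short Proof of Uniqueness for a Multistage Ranking Generator

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu's ranking generator fills the positions of a ranking one at a time, using a separate vector of weights at each stage. Its main theorem says that the weights are determined by the P-matrix, the matrix of item-position probabilities. The original proof divides by individual weights, and so needs them to be positive.

In this report, we prove the theorem for positive weights by one comparison: the items whose weights have increased become, as a group, more likely to be selected. When zero weights are allowed, the unrestricted statement is false. We use the same comparison, with a short exchange argument, to prove it in every case where it is true. The weights of a well-defined generator are determined by its P-matrix exactly when each item either can be ranked last or is always ranked next to last.

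## Chapter 1. Introduction

The result of a survey is often reported as a table that says how often each candidate came first, how often second, and so on. Such a table usually loses information. For instance, equal numbers of the rankings (1 2 3), (2 3 1) and (3 1 2) give the same table as equal numbers of the other three rankings.

Xu [7][8] proposed a generator with $(n-1)^2$ parameters for rankings of $n$ items, and suggested fitting it from this table alone. The method rests on Theorem 2 of [7], which asserts that the table determines the parameters. Our purpose is to prove this with as little apparatus as possible.

Let us see the idea in an example. Suppose that the weights of four items at some stage are changed from $(.1,.2,.3,.4)$ to $(.2,.3,.2,.3)$. Items 1 and 2 have gained weight. Whichever items are still unranked, the change cannot hurt the chance that one of these two is selected, and sometimes it helps. If the earlier stages are unchanged, the sum of the two corresponding entries of the table must therefore rise.

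We review earlier arguments in Chapter 2. In Chapter 3 we define the generator, prove the theorem for positive weights, and then settle the case of zero weights. Examples are given in Chapter 4, and the proofs are compared in Chapter 5.

## Chapter 2. Review of Uniqueness Arguments

### 2.1 The largest ratio

The generator extends the model of Luce [4] and Plackett [5], which uses the same weights at all stages. The only earlier uniqueness proof we know that is written for this generator is Xu's [7, Section 3.2]. It takes the first stage $j$ at which two sets of weights differ, and selects an item $i$ that maximises $c'_{ij}/c_{ij}$. It writes the probability of that item as a sum of products over partial rankings, rescales each denominator by the largest ratio, and compares the terms. We keep Xu's idea of looking at the first stage that differs, and replace the rest.

### 2.2 Likelihood and matrix scaling

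Once the earlier stages are fixed, a stage is a Luce choice from a random set. Uniqueness of positive weights can then be derived from strict concavity of a log-likelihood in the normalised logarithms of the weights; see Hunter [3]. It can also be derived from uniqueness in matrix scaling, through the equivalence studied by Qu, Galichon, Gao and Ugander [6]. Either route needs a reformulation, a connectivity check, and a proof of the general uniqueness result.

### 2.3 Demand inversion and exchange

Berry, Gandhi and Haile [1] prove that demand systems with "connected substitutes" are invertible. The device of considering together all the goods whose indices have risen belongs to that literature, and it is the closest precedent for our comparison. In the present setting the device reduces to an inequality between four numbers.

For zero weights we also use a standard exchange argument for transversals, of the kind underlying the transversal matroids of Edmonds and Fulkerson [2]. We give this argument in full. None of the results mentioned in this chapter is assumed below.

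## Chapter 3. Uniqueness of the Weights

### 3.1 The ranking generator

Let $n\ge2$, and let $\mathbf C=(c_{ij})$ be a nonnegative $n\times(n-1)$ matrix whose columns each sum to 1. At stage $j=1,\dots,n-1$, let $B$ be the set of *eligible* items, namely those not yet selected. The generator selects $i\in B$ for position $j$ with probability

$$\frac{c_{ij}}{\sum_{k\in B}c_{kj}}. \tag{3.1}$$

The item left over takes position $n$.

We call $\mathbf C$ a *C-matrix* if this procedure is well defined, that is, if it never reaches a zero denominator. This is automatic when the weights are positive. Let $p_{ij}$ be the probability that item $i$ takes position $j$. We say that $\mathbf C$ *produces* the *P-matrix* $\mathbf P=(p_{ij})$.

### 3.2 The uniqueness theorem

**Theorem 1** (Xu). *Different C-matrices $\mathbf C$ and $\mathbf C'$ produce different P-matrices, provided that the entries of $\mathbf C$ are positive.*

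**Proof**

Let $j$ be the first column in which the matrices differ, and call item $i$ a *gainer* if $c'_{ij}>c_{ij}$. Both columns sum to 1, so some items, but not all, are gainers. The two generators agree before stage $j$, so the eligible set $B$ at that stage has the same distribution for both.

Given $B$, let $x$ and $y$ be the total weights, in column $j$ of $\mathbf C$, of the gainers in $B$ and of the other items in $B$. Define $x'$ and $y'$ likewise from $\mathbf C'$. Then $x'\ge x$ and $y'\le y$, so $x'y\ge xy\ge xy'$. Hence the probabilities of selecting a gainer satisfy

$$\frac{x'}{x'+y'}\ \ge\ \frac{x}{x+y},\qquad\text{strictly if $B$ contains a gainer and $y>0$.} \tag{3.2}$$

The strict case has positive probability: the weights in $\mathbf C$ are positive and only $j-1\le n-2$ items have been selected, so any given gainer and non-gainer can both be eligible. Averaging over $B$, we have

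$$\sum_{i\text{ a gainer}}p'_{ij}\ >\ \sum_{i\text{ a gainer}}p_{ij}. \tag{3.3}$$

Thus $\mathbf P'\neq\mathbf P$. ∎

### 3.3 Zero weights

The theorem is stated in [7] without a positivity assumption, but some assumption is necessary. For every $0\le t<1$, the C-matrix

$$\begin{bmatrix}1&t\\0&(1-t)/2\\0&(1-t)/2\end{bmatrix} \tag{3.4}$$

generates (1 2 3) and (1 3 2), each with probability $1/2$.

However, (3.2) holds for arbitrary C-matrices. Positivity served only to show that the strict case occurs. By examining that one step, we obtain the exact range of the theorem.

**Theorem 2.** *Let the C-matrix $\mathbf C$ produce $\mathbf P$. Then no other C-matrix produces $\mathbf P$ if and only if*

$$p_{in}>0\quad\text{or}\quad p_{i,n-1}=1\qquad\text{for every item }i. \tag{3.5}$$

**Proof**

Suppose that (3.5) fails for item $i$. Since $p_{in}=0$, whenever $i$ is eligible at stage $n-1$, the other eligible item has weight zero. Halve the last column of $\mathbf C$, and then add $1/2$ to its $i$th entry. The generator is still well defined, and no selection probability changes, whether $i$ is eligible or not. The column itself changes unless $c_{i,n-1}=1$. But in that case only $i$ could be selected at stage $n-1$, giving $p_{i,n-1}=1$. So a second C-matrix produces $\mathbf P$.

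Conversely, assume (3.5), and suppose that $\mathbf C'\ne\mathbf C$ also produces $\mathbf P$. Define $j$ and the gainers as before. Since (3.3) is false, (3.2) shows that

(∗) *at stage $j$, a gainer is never eligible together with a non-gainer $k$ having $c_{kj}>0$.*

Call a possible outcome of the first $j-1$ stages a *history*. For both generators, the histories are exactly the sequences $(r_1\dots r_{j-1})$ of distinct items with $c_{r_k,k}>0$ for all $k$. We find two histories and compare them.

First, as the columns have equal sums, there is an item $b$ with $c_{bj}>c'_{bj}\ge0$. By (3.5), some history omits $b$. By (∗), every history omitting $b$ contains all the gainers.

Next, take a gainer $a$. It occurs in a history, so $p_{a,n-1}<1$, and (3.5) gives $p_{an}>0$. Thus the generator $\mathbf C'$ can select some $d\ne a$ at stage $j$ while $a$ is eligible. If $d$ were a non-gainer, we would have $c_{dj}\ge c'_{dj}>0$, contrary to (∗). Hence some history $r$ omits two gainers, $a$ and $d$.

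Among the histories omitting $b$, let $s$ agree with $r$ in the most positions. The two histories have equal length, and $s$ contains $a$ and $d$, which are absent from $r$. So $r$ contains at least two items absent from $s$. One of these, say $r_k$, is not $b$. Replacing $s_k$ by $r_k$ gives a history that omits $b$ and agrees with $r$ in one more position. This is a contradiction. ∎

## Chapter 4. Examples

### 4.1 The word rankings

Xu fits a $5\times4$ C-matrix to 98 rankings of five words [7, Section 4.2]. No student put the fifth word first, and the fitted matrix has $c_{51}=0$. Its other entries are positive. The ratio $c'_{51}/c_{51}$ is undefined, so the original proof does not cover this matrix as written.

Here every ranking that does not begin with item 5 is possible, and so every item can be last. By Theorem 2, the fitted matrix (with its rounded columns normalised) is the only one producing its P-matrix.

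### 4.2 A matrix that is not produced

Conjecture 1 of [7] proposes that every positive matrix with row and column sums 1 is produced by a C-matrix. The proof of Theorem 1 also leads to a counterexample. Suppose that $\mathbf C'$ produces

$$\mathbf P'=\frac1{16}\begin{bmatrix}4&4&1&7\\4&4&1&7\\4&4&7&1\\4&4&7&1\end{bmatrix}. \tag{4.1}$$

Compare it with the C-matrix $\mathbf C$ whose entries are all $1/4$, for which every $p_{ij}=1/4$. By (3.3), the first column in which $\mathbf C$ and $\mathbf C'$ differ cannot be column 1 or 2. So the first two selections under $\mathbf C'$ are uniform, and they leave $\{1,2\}$ with probability $1/6$. This forces $p'_{13}+p'_{23}\ge1/6$, whereas (4.1) gives $1/8$. Therefore, no C-matrix produces (4.1).

## Chapter 5. Concluding remarks

Xu's proof is already elementary, and the simplification lies in the steps removed. The proof of Theorem 1 needs no formula for the probability of a partial ranking or for an entry of the P-matrix (Lemmas 1 and 2 of [7]). It also needs no ratios of corresponding weights, no extremal item and no rescaling, all of which remain in the original argument even if those formulas are replaced by conditioning. Unlike the routes through likelihood, matrix scaling or demand systems, it passes through no general uniqueness theorem. Its only calculation is $x'y\ge xy\ge xy'$.

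Because this calculation never divides by an individual weight, it remains valid when weights vanish. The further work in Theorem 2 is needed only for such matrices, and it shows that uniqueness can be read from the last two columns of the P-matrix.
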